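# Kernel Bandits in High Dimension: The Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel and neural bandit algorithms are often motivated by high-dimensional inputs. Their regret theory, however, treats the dimension $d$ as a constant, and the usual bounds are vacuous when the budget is polynomial in $d$. We determine the minimax regret in this regime for every kernel $\sum_j a_j\langle x,x'\rangle^j$ on the sphere with nonnegative summable coefficients, including the ReLU neural tangent kernel. With $d^\kappa$ noisy evaluations, where $k<\kappa<k+1$ and $k\ge2$, the minimax simple regret over the unit ball of the RKHS converges to $(\sum_{j>k}a_j)^{1/2}$. A polynomial-time algorithm comes arbitrarily close to this limit. Non-adaptive algorithms need $d$ times as many evaluations to reach the same value, up to logarithmic factors. The result extends to every noise level. In particular, $\Theta(d)$ exact evaluations are necessary and sufficient for any fixed small regret, whereas deterministic algorithms need $d^{\Omega(\varepsilon^{-4})}$ to reach regret $\varepsilon$ for the two-layer neural tangent kernel.

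## 1. Introduction

Optimizing an expensive black-box function is a basic task in hyper-parameter tuning, experimental design and control. The standard theoretical model assumes that the function has bounded norm in a reproducing kernel Hilbert space (RKHS). It covers Gaussian process optimization [1, 2] and, through the neural tangent kernel (NTK) [3], optimization with wide neural networks [4].

In fixed dimension this model is well understood. The optimal cumulative regret after $T$ evaluations is $\sqrt{T\gamma_T}$ up to logarithmic and dimension-dependent factors, where $\gamma_T$ is the maximum information gain [5, 6, 7]. For the ReLU NTK, $\gamma_T=\widetilde O(T^{1-1/d})$ [4], so the resulting guarantee requires $T$ to be exponential in $d$. A sharper estimate of $\gamma_T$ would not help. For a non-polynomial inner-product kernel, the Gram matrix of $d^\kappa$ random points dominates a constant multiple of the identity, and $\gamma_T$ is linear in $T$.

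To our knowledge, the problem of determining what a polynomial budget can achieve over an RKHS ball has remained open. We solve it for inner-product kernels on the sphere. Our contributions are:

- **The exact limit of the minimax regret.** As a function of $\log T/\log d$ it is a staircase. We compute the height of each step exactly and its location up to logarithmic factors, at every noise level.
- **A polynomial-time algorithm attaining it.** The algorithm needs no low-rank, ridge or orthogonality assumption on the objective.
- **The exact staircase for non-adaptive algorithms.** We locate its steps up to constant factors. At constant noise, every step of degree at least two comes a factor $d$ later.
- **The query complexity without noise.** Randomized algorithms need $\Theta(d)$ evaluations at any fixed small accuracy. For a non-polynomial kernel, deterministic algorithms need an arbitrarily large power of $d$ as the accuracy improves.

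## 2. Related Works

### 2.1 Kernel and neural bandits

Near-optimal rates in fixed dimension are attained by elimination algorithms [5, 6] and, for simple regret, by the non-adaptive algorithm of Vakili et al. [8]. The lower bounds of [7, 9, 10] also fix the dimension. For exact evaluations in fixed dimension, Bull [11] shows that randomization does not improve the rate for Matérn kernels.

Our non-adaptive upper bound proves a pointwise confidence bound for queries that are independent of the noise, and extends it over a discretization. This scheme is used in [8] and, for the NTK, by Phan-Trong et al. [12]. Camilleri et al. [13] combine it with robust mean estimation. For degree $k$ it pays the number $d^k$ of coefficients times the log-cardinality $d$ of the discretization. We show that the second factor is necessary for non-adaptive algorithms, and that adaptive ones avoid it at fixed accuracy when $k\ge2$.

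### 2.2 Kernel methods in high dimension

Ghorbani et al. [14] showed that kernel regression with $d^\kappa$ random samples fits the components of degree below $\kappa$ in $L^2$. Minimax rates in this regime are given in [15]. These results do not determine the regret, because $\langle\theta,x\rangle^k$ has maximum one and vanishing $L^2$ norm. In the uniform norm, Dong and Ma [16] treat Gaussian random fields. Kunsch [17] shows that randomization can remove the curse of dimension when arbitrary linear functionals may be measured. We use only function values.

### 2.3 Bandits with polynomial and ridge rewards

The closest results concern structured objectives. Huang et al. [18] obtain regret of order $\sqrt{d^kT}$ for sums of boundedly many $k$-th powers of orthogonal linear forms, with a matching lower bound. They use the noisy power method [19] to save a factor $d$ over non-adaptive sampling, and Lattimore and Hao [20] obtain this saving for phase retrieval. Rajaraman et al. [21] study a single ridge function with a known monotone link.

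We use the power-method idea and the hidden-direction lower bound of these works. The new difficulty is that a member of the RKHS is an infinite sum of tensors of arbitrary rank, which can be evaluated only on the sphere. A tensor of bounded Frobenius norm is known to be uniformly close to one of low rank [22]. Our algorithm finds a suitable subspace with a nearly optimal number of evaluations.

## 3. Preliminaries

### 3.1 Problem Setting

An algorithm queries points $x_1,\dots,x_T$ on the unit sphere $\mathbb S^{d-1}$ and observes $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent $N(0,\sigma^2)$ variables. The level $\sigma\ge0$ is known and may depend on $d$. The algorithm then outputs $\hat x\in\mathbb S^{d-1}$. For the class $\mathcal F$ defined below, the minimax simple regret is

$$r_T=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\Big[\max_{\mathbb S^{d-1}}f-f(\hat x)\Big].$$

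Algorithms may be randomized. We write $r'_T$ for the same quantity over *non-adaptive* algorithms, which draw all their queries before seeing any observation.

### 3.2 RKHS of an Inner-Product Kernel

Let $K(t)=\sum_{j\ge0}a_jt^j$, where the $a_j\ge0$ sum to one and do not depend on $d$. By Schoenberg's theorem [23], the kernels $K(\langle x,x'\rangle)$ are exactly the normalized continuous isotropic kernels that are positive definite on spheres of every dimension. They include the ReLU NTK of any fixed depth, and the squared exponential and Matérn kernels with fixed parameters. Define

$$\tau_k=\Big(\sum_{j>k}a_j\Big)^{1/2}.$$

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for operator norms. Square brackets denote contraction of a tensor, and $x^p$ inside them stands for $p$ copies of $x$. The orthogonal projection onto $U$ is $P_U$.

Let $\Phi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$, and let $\Phi_{>k}$ keep only the entries with $j>k$. The unit ball $\mathcal F$ of the RKHS consists of the functions $f=\langle F,\Phi(\cdot)\rangle$ with $\|F\|\le1$. We fix such an $F$ with symmetric entries. By Cauchy–Schwarz,

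$$f(x)=\sum_{j\ge0}A_j[x^j],\qquad A_j\text{ symmetric},\qquad\sum_j\|A_j\|\le1.\tag{1}$$

In the analysis, (1) also defines $f$ inside the unit ball.

Let $\omega$ be the modulus of continuity of $K$ on $[-1,1]$. On the unit ball, $\|\Phi(x)-\Phi(x')\|^2\le2\omega(\|x-x'\|)$. Hence for every $\delta>0$ there is $\eta=\eta(\delta)\in(0,1)$, independent of $d$, such that

$$\|x-x'\|\le\eta\ \Longrightarrow\ |f(x)-f(x')|\le\delta.\tag{2}$$

### 3.3 Sign-Averaged Evaluations

Both algorithms use the classical polarization formula on random orthogonal blocks. Fix $j\ge1$ and put $n=\lfloor d/j\rfloor$. Draw a Haar orthogonal matrix, and let the *blocks* $V_1,\dots,V_j$ be the spans of $j$ disjoint groups of $n$ columns. Write $P_i=P_{V_i}$. For unit vectors $x_i\in V_i$, set

$$h(x_1,\dots,x_j)=2^{-j}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\,f\Big(\frac{s_1x_1+\dots+s_jx_j}{\sqrt j}\Big).$$

All the arguments of $f$ lie on the sphere. Thus $2^j$ queries give an unbiased evaluation $\tilde h$ of $h$ with noise variance at most $\sigma^2$. Only terms of odd degree in every $x_i$ survive the averaging, so Lemma B.2 gives

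$$h=\sum_{\alpha_1,\dots,\alpha_j\text{ odd}}B_\alpha[x_1^{\alpha_1},\dots,x_j^{\alpha_j}],\qquad\sum_\alpha\|B_\alpha\|\le1.\tag{3}$$

The multilinear term $B_{\mathbf 1}$ is the restriction of $j!\,j^{-j/2}A_j$ to $V_1\times\dots\times V_j$. We put $\beta_j=j!\,j^{-3j/2}$, which decreases in $j$.

## 4. Proposed Algorithms

Both algorithms take a degree $k\ge1$ and an accuracy $\delta\in(0,1)$. All random draws are independent.

**Algorithm 1 (non-adaptive).**

1. Define one *sample* to be the random function
$$Z(x)=\sum_{j=1}^k\beta_j^{-1}\lfloor d/j\rfloor^j\,\tilde h(z_1,\dots,z_j)\prod_{i=1}^j\langle z_i,x\rangle.$$
Each term uses fresh blocks and uniform unit vectors $z_i\in V_i$.
2. Take an $\eta$-net $\mathcal D$ of the sphere with $|\mathcal D|\le(3/\eta)^d$. Put $v_k=k^2\beta_k^{-2}(11^k+\sigma^2d^k)$.
3. Draw $\lceil8(d+\log|\mathcal D|)\rceil$ groups of $\lceil4v_k/\delta^2\rceil$ samples. For $x\in\mathcal D$, let $\hat g(x)$ be the median of the group means.
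4. Output $\hat x\sim\pi$, where the distribution $\pi$ on $\mathcal D$ maximizes
$$\mathbb E_\pi\hat g-\frac{\|\mathbb E_\pi\Phi_{>k}\|^2}{2\tau_k}.$$
If $\tau_k=0$, output a maximizer of $\hat g$.

The adaptive algorithm uses $L=\lceil\log_2d\rceil$ and, for each $2\le j\le k$, the constants

$$\rho=\frac{\beta_j\delta}{32},\qquad S=4\cdot3^j,\qquad J=\Big\lfloor\frac{64S^2}{\rho^2}\Big\rfloor+1,\qquad R=\Big\lceil\frac{kJS^6}{\delta\rho^6}\Big\rceil.$$

**Algorithm 2 (adaptive).**

1. With $j=1$, let $\hat A_1$ be the average of $\lceil L^8(d+\sigma^2d^2)\rceil$ copies of $d\,\tilde h(z)z$, with $z$ uniform on the sphere.
2. For each $j=2,\dots,k$, run Algorithm 3 independently $R$ times. Let $U$ be the span of $\hat A_1$ and all the returned subspaces.
3. For $u$ in the unit ball of $U$, let $X_u=u+\sqrt{1-\|u\|^2}\,\zeta$, where $\zeta$ is a uniform unit vector in $U^\perp$. For each $u$ in a minimal $\eta$-net of this ball, average the observations at $\lceil d(1+\sigma^2)\rceil$ copies of $X_u$.
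4. Output a fresh copy of $X_{\hat u}$, where $\hat u$ has the largest average.

Algorithm 3 works with a *slice* of $h$. Draw the blocks and uniform unit vectors $z_i\in V_i$ for $i\ge3$. For unit $x\in V_1$ and $y\in V_2$, put

$$\phi(x,y)=n^{(j-2)/2}h(x,y,z_3,\dots,z_j).$$

Let $\hat\Lambda(y)$ be the average of $m=\lceil L^8(n+\sigma^2n^j)\rceil$ copies of $n\tilde\phi(x,y)x$. Here $\tilde\phi$ is a noisy evaluation and $x$ is a uniform unit vector in $V_1$. With the nodes $t_i$ and weights $\nu_i$ of Lemma B.4, define

$$\mathrm{Mult}(y)=\sum_{i=0}^L\nu_i\,\hat\Lambda\Big(t_iy+\sqrt{1-t_i^2}\,\zeta\Big),$$

where $\zeta$ is a uniform unit vector in $V_2\cap y^\perp$. Define $\mathrm{Mult}^\top(x)$ by exchanging the two arguments of $\phi$.

**Algorithm 3 (finding directions of degree $j$).** Draw one slice and set $W=\{0\}$. Perform the following *pass* $J$ times, then return $W$.

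1. Let $\Pi$ be the projection onto $V_1\cap W^\perp$. Let $x$ be the normalization of $\Pi\hat\Lambda(z)$, for a uniform unit vector $z\in V_2$.
2. Repeat at most $L$ times:
   - Compute $\tilde y=\mathrm{Mult}^\top(x)$. If $\|\tilde y\|\ge\rho/4$, add $x$ to $W$ and end the pass. Otherwise set $y=\tilde y/\|\tilde y\|$.
   - Compute $\tilde x=\Pi\,\mathrm{Mult}(y)$ and set $x=\tilde x/\|\tilde x\|$. If $\|\tilde x\|\ge\rho/4$, add $x$ to $W$ and end the pass.

A zero vector is normalized to an arbitrary unit vector of the relevant subspace.

**Discussion.** At a random point, a component of degree $j$ may be as small as $d^{-j/2}$ while having a constant maximum. Sign averaging cancels the lower degrees that would mask it. Slicing reduces degree $j$ to a matrix problem and multiplies the noise variance by $d^{j-2}$. Power iteration then costs about $d^2$ times that variance, for a total of $\sigma^2d^j$.

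## 5. Regret Analysis

For $k\ge1$, define the thresholds

$$N_k=d+\sigma^2d^{\max\{k,2\}},\qquad N'_k=d+\sigma^2d^{k+1}.$$

**Theorem 1.** *Fix $K$, $k\ge1$ and $\varepsilon\in(0,1)$. There are constants $c,C,d_0>0$, depending only on $K$, $k$ and $\varepsilon$, such that the following hold for all $d\ge d_0$ and all $\sigma\ge0$.*

*(a) If $T\ge CN_k\log^{10}d$, then $r_T\le\tau_k+\varepsilon$, and Algorithm 2 attains this bound in time polynomial in $d$ and $T$. If $T\le cN_k$, then $r_T\ge\tau_{k-1}-\varepsilon$.*

*(b) If $T\ge CN'_k$, then $r'_T\le\tau_k+\varepsilon$. If $T\le cN'_k$, then $r'_T\ge\tau_{k-1}-\varepsilon$.*

*(c) If $\sigma=0$ and $T\le cd^k$, then every deterministic algorithm has regret at least $\tau_{k-1}-\varepsilon$ on some $f\in\mathcal F$.*

The upper bound at $k$ meets the lower bound at $k+1$, which gives exact limits.

**Corollary 1.** *Fix $\sigma>0$ and a non-integer $\kappa>0$, and let $T=\lceil d^\kappa\rceil$. If $\kappa<2$, both $r_T$ and $r'_T$ tend to $\tau_0$ as $d\to\infty$. If $\kappa>2$, then*

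$$r_T\to\tau_{\lfloor\kappa\rfloor},\qquad r'_T\to\tau_{\lfloor\kappa\rfloor-1}.$$

*The minimax expected cumulative regret, divided by $T$, has the same limit as $r_T$.*

**Corollary 2.** *Let $\sigma=0$ and fix $\varepsilon\in(0,\tau_0)$. The least $T$ with $r_T\le\varepsilon$ is $\Theta(d)$. The same holds for $r'_T$.*

**Remark 1.** At constant noise, adaptive algorithms can exploit the linear and quadratic parts of $f$ at the same budget $d^2$. Their staircase therefore skips the value $\tau_1$.

**Remark 2.** Algorithm 1 also approximates $f$ uniformly. Extending $\hat g$ by the nearest net point gives $\|f-A_0-\hat g\|_\infty\le\tau_k+3\delta$ with high probability. Averaging over uniform points estimates $A_0$, by Lemma 7 with $U=\{0\}$. So $O(d)$ exact function values suffice for uniform approximation to any fixed accuracy.

## 6. Proof of the Main Theorem

The lemmas are stated and proved in the appendices. Constants may depend on $K$, $k$ and the accuracy. Every $o(1)$ refers to $d\to\infty$ and is uniform in $f$, $\sigma$ and all unit vectors involved.

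**Upper bound in (b).** Let $g(x)=\sum_{j=1}^kA_j[x^j]$. By Lemma 1, $|\hat g-g|\le2\delta$ on $\mathcal D$ with probability at least $1-e^{-d}$. On this event $q=\hat g+\langle F,\Phi_{>k}\rangle$ is within $2\delta$ of $f-A_0$ on $\mathcal D$.

Lemma 2 gives $\max_{\mathcal D}q-\mathbb E_\pi q\le\tau_k$, and this is immediate if $\tau_k=0$. By (2) and $|f|\le1$, the expected regret is at most $\tau_k+5\delta+2e^{-d}$. Take $\delta=\varepsilon/6$. The number of queries is $O(dv_k)=O(N'_k)$.

**Upper bound in (a).** The dimension of $U$ is bounded by a constant. By Lemma 6, with probability at least $1-\delta$,

$$|A_j[w,u_2,\dots,u_j]|\le\delta\quad\text{for }1\le j\le k,\text{ all unit }w\perp U\text{ and all unit }u_i.\tag{4}$$

Assume (4). Let $x$ maximize $f$ on the sphere, and put $u=P_Ux$. For $1\le j\le k$,

$$A_j[x^j]-A_j[u^j]=\sum_{i=0}^{j-1}A_j[x-u,x^i,u^{j-1-i}]\le j\delta.$$

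Since $\langle x,u\rangle=\|u\|^2$, we also have

$$\|\Phi_{>k}(x)-\Phi_{>k}(u)\|^2=\sum_{j>k}a_j(1-\|u\|^{2j})\le\tau_k^2.$$

Therefore $f(u)\ge f(x)-\tau_k-k^2\delta$. Moving $u$ to the net loses at most $\delta$.

By Lemma 7, $\mathbb Ef(X_{u'})=f(u')+o(1)$ at every net point $u'$. The net has bounded size and each average in Step 3 has variance at most $1/d$, so choosing $\hat u$ loses $o(1)$ in expectation. Failure of (4) costs at most $2\delta$. The expected regret is thus at most $\tau_k+(k^2+3)\delta+o(1)$. Take $\delta=\varepsilon/(k^2+4)$.

There are boundedly many passes, and each uses $O(L^2m)$ queries. Together with Steps 1 and 3, this gives $O(N_kL^{10})$ queries. The computation consists of sampling, linear algebra and a search over a net of bounded size.

**Lower bounds in (a) and (b).** We may assume $\tau_{k-1}>\varepsilon$. Choose $\ell\ge k$ such that $\tau=(\sum_{j=k}^\ell a_j)^{1/2}\ge\tau_{k-1}-\varepsilon/2$. For $\theta$ uniform on the sphere, let

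$$f_\theta(x)=\psi(\langle\theta,x\rangle),\qquad\psi(t)=\tau^{-1}\sum_{j=k}^\ell a_jt^j.$$

This function is represented by the unit vector with entries $\sqrt{a_j}\,\theta^{\otimes j}/\tau$ for $k\le j\le\ell$, so it belongs to $\mathcal F$. Moreover $\psi(1)=\tau$, and $|\psi(t)|\le|t|^k$ and $|\psi'(t)|\le\ell$ on $[-1,1]$. The average regret is therefore at least $\tau-\mathbb E|\langle\theta,\hat x\rangle|$.

If $T\le c(d+\sigma^2d^p)$, then $T\le2cd$ or $T\le2c\sigma^2d^p$. Hence one of the four cases of Lemma 8 applies. For small $c$ and large $d$, it gives $\mathbb E\langle\theta,\hat x\rangle^2\le\varepsilon^2/4$, which proves both lower bounds.

**Part (c).** We use the classical fooling-function argument, again assuming $\tau_{k-1}>\varepsilon$. Run the algorithm on $f=0$. Put $\Psi=\Phi_{>k-1}$, and let $Q$ project onto the span of $\Psi(x_1),\dots,\Psi(x_T),\Psi(\hat x)$. For independent uniform $\theta,\theta'$, Cauchy–Schwarz for the Hilbert–Schmidt inner product gives

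$$\mathbb E\|Q\Psi(\theta)\|^2\le\sqrt{(T+1)\,\mathbb E\langle\Psi(\theta),\Psi(\theta')\rangle^2}\le\sqrt{(T+1)(2k-1)!!\,d^{-k}}.$$

For small $c$ and large $d$, some $\theta$ satisfies $\|Q\Psi(\theta)\|\le\varepsilon$. Let $F$ be the normalization of $(I-Q)\Psi(\theta)$. The corresponding $f$ vanishes at every query and at $\hat x$, so the algorithm behaves as it did on $0$. But $f(\theta)\ge\tau_{k-1}-\varepsilon$. ∎

**The corollaries.** A uniform random output has regret at most $\tau_0+o(1)$, by $f\le A_0+\tau_0$ and Lemma 7 with $U=\{0\}$. The other simple-regret bounds in Corollary 1 are instances of Theorem 1.

For cumulative regret, play uniformly if $\kappa<2$. If $\kappa>2$, run Algorithm 2, which takes $o(T)$ rounds, and then keep playing copies of $X_{\hat u}$. Conversely, outputting a uniformly chosen past query turns average cumulative regret into simple regret.

For Corollary 2, apply (b) with $k$ so large that $\tau_k\le\varepsilon/2$, and apply the lower bound in (a) with $k=1$. ∎

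## 7. Application to the ReLU Neural Tangent Kernel

The normalized NTK of a two-layer ReLU network is [24]

$$K(t)=\frac t2+\frac{t\arcsin t}{\pi}+\frac{\sqrt{1-t^2}}{2\pi}.$$

Put $b_i=4^{-i}\binom{2i}{i}$. The nonzero coefficients are $a_0=1/(2\pi)$, $a_1=1/2$ and

$$a_{2i}=\frac{2b_{i-1}-b_i}{2\pi(2i-1)},\qquad i\ge1.$$

Corollary 1 gives the following limits.

| $\kappa$ | $(0,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $(6,7)$ |
|---|---|---|---|---|---|---|
| Adaptive | 0.917 | 0.320 | 0.320 | 0.263 | 0.263 | 0.235 |
| Non-adaptive | 0.917 | 0.584 | 0.320 | 0.320 | 0.263 | 0.263 |

Since $b_i\sim(\pi i)^{-1/2}$, we have $\tau_k\sim(2\pi^3k)^{-1/4}$. At constant noise, the exponent of $d$ needed for regret $\varepsilon$ is therefore asymptotic to $\varepsilon^{-4}/(2\pi^3)$ as $\varepsilon\to0$.

By part (c), deterministic algorithms need at least this exponent even without noise. This includes GP-UCB and expected improvement with deterministic initialization and tie-breaking. For randomized algorithms without noise, the exponent is one.

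## 8. Conclusion

We determined the limiting minimax regret for inner-product kernels under polynomial budgets, for adaptive and non-adaptive algorithms and at every noise level. The results concern fixed accuracy and large dimension, and the constants grow rapidly with $k$ and $1/\varepsilon$. We have not determined the regret inside the transition windows, or the correct logarithmic factor in the adaptive threshold.

## Appendix A. Main Lemmas

Throughout, $d$ is sufficiently large. The first two lemmas concern Algorithm 1.

**Lemma 1.** *With probability at least $1-e^{-d}$, $|\hat g-g|\le2\delta$ on $\mathcal D$.*

*Proof.* Fix $x$ and $j$, and let $Y=n^j\tilde h(z_1,\dots,z_j)\prod_i\langle z_i,x\rangle$. By (3) and Lemma B.1(c), the mean of $Y$ given the blocks is within $\sqrt{3/n}$ of $B_{\mathbf 1}[P_1x,\dots,P_jx]$. Lemma B.3 then gives $\mathbb EY=\beta_jA_j[x^j]+o(1)$.

By Lemma B.1(b) and the triangle inequality in $L^2$, we have $\mathbb EY^2\le11^j+\sigma^2n^j$. Hence $|\mathbb EZ(x)-g(x)|\le\delta$ and $\mathbb EZ(x)^2\le v_k$.

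By Chebyshev's inequality, each group mean is within $\delta$ of $\mathbb EZ(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-d}/|\mathcal D|$. A union bound finishes the proof. ∎

The next lemma shows that a randomized output pays for the unknown tail only once. This is needed for the exact constant.

**Lemma 2.** *Let $\Psi$ map a finite set into the ball of radius $\tau>0$ of a Hilbert space. Let $\pi$ maximize $\mathbb E_\pi\hat g-\|\mathbb E_\pi\Psi\|^2/(2\tau)$. Then every $q=\hat g+\langle F,\Psi\rangle$ with $\|F\|\le1$ satisfies $\max q-\mathbb E_\pi q\le\tau$.*

*Proof.* Fix $x$, and put $\bar\Psi=\mathbb E_\pi\Psi$ and $\Delta=\Psi(x)-\bar\Psi$. First-order optimality towards the point mass at $x$, followed by $\|\bar\Psi+\Delta\|\le\tau$, gives

$$\hat g(x)-\mathbb E_\pi\hat g\le\frac{\langle\Delta,\bar\Psi\rangle}{\tau}\le\frac{\tau^2-\|\Delta\|^2}{2\tau}.$$

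Adding $\langle F,\Delta\rangle\le\|\Delta\|$ yields $q(x)-\mathbb E_\pi q\le\tau-(\tau-\|\Delta\|)^2/(2\tau)\le\tau$. ∎

We turn to Algorithm 3 and fix $2\le j\le k$. By (3), the slice has the expansion

$$\phi(x,y)=\sum_{p,q\text{ odd}}D_{pq}[x^p,y^q],\qquad D_{pq}=n^{(j-2)/2}\sum_{\alpha:\ \alpha_1=p,\ \alpha_2=q}B_\alpha[\,\cdot\,,\cdot\,,z_3^{\alpha_3},\dots,z_j^{\alpha_j}].$$

We regard $M=D_{11}$ as a linear map from $V_2$ to $V_1$. Call the slice *bounded* if $\sum_{p,q}\|D_{pq}\|\le S$. Call a unit vector $w$ *relevant* if $|A_j[w,u_2,\dots,u_j]|\ge\delta$ for some unit vectors $u_2,\dots,u_j$.

**Lemma 3.** *Fix a relevant $w$. With probability at least $2\rho/S$, the slice is bounded and $\|M^\top P_1w\|\ge2\rho$.*

*Proof.* Let $b=B_{\mathbf 1}[P_1w,P_2u_2,\dots,P_ju_j]$. We have $|b|\le1$, and Lemma B.3 gives $|\mathbb Eb|\ge\beta_j\delta/2=16\rho$. So $|b|\ge8\rho$ with probability at least $8\rho$. Condition on such blocks, and put

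$$M_0=n^{(j-2)/2}B_{\mathbf 1}[\,\cdot\,,\cdot\,,z_3,\dots,z_j],\qquad Y=\langle P_1w,M_0P_2u_2\rangle.$$

Then $\mathbb EY^2=\|B_{\mathbf 1}[P_1w,P_2u_2,\cdot,\dots,\cdot]\|^2\ge b^2$.

For a linear map $H$ and a uniform unit vector $z$, we have $\mathbb E\|Hz\|^4\le3(\mathbb E\|Hz\|^2)^2$. This follows from $\mathbb E\langle e,z\rangle^4\le3/n^2$ for unit $e$, by Minkowski's inequality over the rows of $H$. Applying it to $z_3,\dots,z_j$ in turn gives $\mathbb EY^4\le3^{j-2}(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge4\rho$ with probability at least $3^{-j}=4/S$.

Lemma B.1(a) and (3) give

$$\mathbb E\sum_{p,q}\|D_{pq}\|\le1,\qquad\mathbb E\|M-M_0\|\le2n^{-1/4}.$$

By Markov's inequality, the following three events hold together with conditional probability at least $3/S-o(1)\ge2/S$: the slice is bounded, $|Y|\ge4\rho$, and $\|M-M_0\|\le2\rho$. They imply the claim. ∎

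**Lemma 4.** *Fix a bounded slice and unit vectors $y\in V_2$ and $w\in V_1$.*

*(a) The error $e=\mathrm{Mult}(y)-My$ satisfies $\mathbb E\|e\|^2\le CL^{-4}$ and $\mathbb E\langle w,e\rangle^2\le CL^4/n$. The analogous bounds hold for $\mathrm{Mult}^\top$.*

*(b) For a uniform unit vector $z\in V_2$, we have $\mathbb E\|\hat\Lambda(z)\|^2\le CL^{-8}$ and $\mathbb E\langle w,\hat\Lambda(z)-Mz\rangle^2\le CL^{-8}/n$.*

*Proof.* By Lemma B.1(c), the mean of $\hat\Lambda(y)$ is

$$\Lambda(y)=\sum_{q\text{ odd}}G_q[y^q],\qquad\sum_q\|G_q\|\le S,\qquad\|G_1-M\|\le S\sqrt{3/n},\tag{5}$$

where the $G_q$ are symmetric tensors with values in $V_1$. The noise in $\tilde\phi$ has variance at most $\sigma^2n^{j-2}$. By Lemma B.1(b),

$$\mathbb E\langle w,\hat\Lambda(y)-\Lambda(y)\rangle^2\le\frac{11S^2+\sigma^2n^{j-1}}m\le\frac{11S^2}{L^8n}.\tag{6}$$

(a) Apply Lemma B.2 to the subspaces $\mathbb Ry$ and $V_2\cap y^\perp$, and bound the terms of positive degree in $\zeta$ by Lemma B.1(a). This gives

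$$\mathbb E\Big\|\Lambda\big(ty+\sqrt{1-t^2}\,\zeta\big)-\sum_qt^qG_q[y^q]\Big\|^2\le\frac{2S^2}{n-1}.$$

By Lemma B.4 and $|t_i|\le1/2$,

$$\Big\|\sum_i\nu_i\sum_qt_i^qG_q[y^q]-G_1y\Big\|\le4L^2\,2^{-L}S.$$

Write $e=e'+e''$, where $e''$ is the weighted sum of the errors $\hat\Lambda-\Lambda$. The last two displays and (5) give $\mathbb E\|e'\|^2\le CL^4/n$. By (6) and $\sum_i|\nu_i|\le4L^2$, we have $\mathbb E\langle w,e''\rangle^2\le CL^{-4}/n$ for every unit $w$. Summing over a basis gives $\mathbb E\|e''\|^2\le CL^{-4}$. Both claims follow, since $L^8=O(n)$.

(b) By (5) and Lemma B.1(a), $\mathbb E\|\Lambda(z)-Mz\|^2\le Cn^{-3/2}$. Also $\mathbb E\|Mz\|^2\le S^2/n$. Combine these bounds with (6), summed over a basis for the first claim. ∎

**Lemma 5.** *For a bounded slice, with probability $1-o(1)$ the subspace $W$ returned by Algorithm 3 satisfies $\|(I-P_W)M\|_{\rm op}<\rho$.*

*Proof.* Consider a pass that starts with $s=\|\Pi M\|_{\rm op}\ge\rho$, and condition on the past. Let $u$ and $v$ be top left and right singular vectors of $\Pi M$, so that $\Pi u=u$. We show that, with probability $1-o(1)$, the pass adds a unit vector $x\perp W$ with $\|M^\top x\|\ge\rho/8$.

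*Initialization.* We have $\langle u,Mz\rangle=s\langle v,z\rangle$, and $\sqrt n\langle v,z\rangle$ converges in law to a standard Gaussian. By Lemma 4(b) and Markov's inequality, with probability $1-o(1)$,

$$|\langle u,\hat\Lambda(z)\rangle|\ge L^{-1/4}/\sqrt n,\qquad\|\hat\Lambda(z)\|\le L^{-15/4}.$$

The initial iterate therefore satisfies $|\langle u,x\rangle|\ge L^{7/2}/\sqrt n$.

*Errors.* Apply Lemma 4(a) conditionally to each of the at most $2L$ products. With probability $1-O(1/L)$, every error has norm at most $\rho/8$, and its component along $u$ or $v$, as appropriate, is at most $L^3/\sqrt n$.

*Growth.* Every iterate $x$ satisfies $\Pi x=x$. Writing $e$ for the error of the product in question,

$$\langle v,\tilde y\rangle=s\langle u,x\rangle+\langle v,e\rangle,\qquad\langle u,\tilde x\rangle=s\langle v,y\rangle+\langle u,e\rangle.$$

Suppose the current overlap, $|\langle u,x\rangle|$ or $|\langle v,y\rangle|$, equals $a\ge L^{7/2}/\sqrt n$. If the next product does not end the pass, the new overlap is at least

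$$\frac{\rho a-L^3/\sqrt n}{\rho/4}\ge2a.$$

Overlaps are at most one, so this cannot happen $2L$ times. One of the two tests therefore ends the pass.

If it is the first test, then $\|M^\top x\|\ge\|\tilde y\|-\rho/8\ge\rho/8$. If it is the second, then $\|M^\top x\|\ge\langle x,My\rangle\ge\|\tilde x\|-\rho/8\ge\rho/8$. This proves the claim for one pass.

*All passes.* Since $J$ is constant, with probability $1-o(1)$ every pass that starts with $s\ge\rho$ succeeds. The norm $\|(I-P_W)M\|_{\rm op}$ cannot increase as $W$ grows. If it were still at least $\rho$ at the end, we would have $J$ orthonormal vectors with $\|M^\top x\|\ge\rho/8$. Then $\|M\|^2\ge J\rho^2/64>S^2$, a contradiction. ∎

**Lemma 6.** *Property (4) holds with probability at least $1-\delta$.*

*Proof.* For $j=1$, parts (b) and (c) of Lemma B.1 give $\mathbb E\|\hat A_1-A_1\|^2\le3/d+11L^{-8}$. Since $\hat A_1\in U$, the case $j=1$ of (4) fails with probability $o(1)$.

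Fix $j\ge2$, and let $\Sigma=\mathbb EP_W$ for one run of Algorithm 3. Let $w$ be relevant. By Lemmas 3 and 5, with probability at least $\rho/S$,

$$2\rho\le\|M^\top P_1w\|\le\rho+S\|P_Ww\|.$$

Hence $w^\top\Sigma w\ge(\rho/S)^3$ for every relevant $w$.

Let $\hat\Sigma$ be the average of $P_W$ over the $R$ runs. Since $\|P_W\|^2\le J$, we have $\mathbb E\|\hat\Sigma-\Sigma\|^2\le J/R$. So $\|\hat\Sigma-\Sigma\|<(\rho/S)^3$ with probability at least $1-\delta/k$. On this event $w^\top\hat\Sigma w>0$ for all relevant $w$ simultaneously, and none of them is orthogonal to $U$. A union bound over $j$ completes the proof. ∎

**Lemma 7.** *If $U$ has bounded dimension, then $\mathbb Ef(X_u)=f(u)+o(1)$ uniformly over its unit ball.*

*Proof.* Let $\zeta'$ be an independent copy of $\zeta$. Since $\langle X_u,u\rangle=\|u\|^2$,

$$\|\mathbb E\Phi(X_u)-\Phi(u)\|^2=\mathbb EK\big(\|u\|^2+(1-\|u\|^2)\langle\zeta,\zeta'\rangle\big)-K(\|u\|^2).$$

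The right side is at most $\mathbb E\,\omega(|\langle\zeta,\zeta'\rangle|)=o(1)$. ∎

The last lemma supplies the lower bounds.

**Lemma 8.** *Let $f_\theta$ be as in Section 6, with $\theta$ uniform, and let $c\le1$. There is $C$, depending only on $k$ and $\ell$, such that $\mathbb E\langle\theta,\hat x\rangle^2\le C(\sqrt c+1/d)$ in each of the following cases:*

1. *$T\le2cd$;*
2. *$T\le2c\sigma^2d^k$;*
3. *$T\le2c\sigma^2d^2$;*
4. *$T\le2c\sigma^2d^{k+1}$ and the algorithm is non-adaptive.*

*Proof.* Condition on the internal randomness of the algorithm. In cases 2–4 we may assume $\sigma>0$. Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of the observations under $f_\theta$ and under $f=0$.

*Case 1.* Condition also on the noise. Apply Gram–Schmidt to $x_1,\dots,x_T,\hat x$, inserting a new direction whenever a vector is dependent on its predecessors. This gives orthonormal vectors $e_1,\dots,e_{T+1}$, where $e_t$ is determined by $(\langle\theta,e_s\rangle)_{s<t}$.

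By induction, given these numbers, the remaining component of $\theta$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_{t-1}$. So the $\langle\theta,e_t\rangle$ have the joint law of $T+1$ fixed coordinates of $\theta$. Hence $\mathbb E\langle\theta,\hat x\rangle^2\le(T+1)/d$.

*Case 2.* For fixed $x$, the average of $f_\theta(x)^2$ over $\theta$ is at most $(2k-1)!!\,d^{-k}$. Under $\mathbb P_0$ the queries do not depend on $\theta$, so the chain rule gives

$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{T(2k-1)!!}{2\sigma^2d^k}\le c\,(2k-1)!!.$$

Under $\mathbb P_0$ we have $\mathbb E\langle\theta,\hat x\rangle^2=1/d$. Pinsker's inequality finishes this case.

For the remaining cases, let $I$ be the mutual information between $\theta$ and the observations. Comparison with Gaussian moments gives $\mathbb Ee^{d\langle\theta,x\rangle^2/4}\le\sqrt2$ for fixed unit $x$. The Donsker–Varadhan inequality then yields

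$$\mathbb E\langle\theta,\hat x\rangle^2\le4(I+1)/d.$$

It remains to show $I\le Ccd$.

*Case 3.* The logarithmic Sobolev inequality on the sphere [25] states that

$$\mathrm{Ent}(p)\le\frac1{2(d-1)}\,\mathbb E\frac{\|\nabla p\|^2}p$$

for smooth positive $p$, where $\mathrm{Ent}(p)=\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep$. As in [26], apply it to the likelihood $\theta\mapsto p_\theta(y)$ and integrate over $y$. This gives

$$I\le\frac{\mathbb E\|\nabla_\theta\log p_\theta\|^2}{2(d-1)}.$$

The score is the martingale sum $\sigma^{-2}\sum_t\xi_t\nabla_\theta f_\theta(x_t)$, whose second moment is at most $T\ell^2/\sigma^2$. Thus $I\le2c\ell^2d$.

*Case 4.* The queries are fixed, so

$$I\le\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac{T(2k-1)!!}{2\sigma^2d^k}\le c\,(2k-1)!!\,d.\qquad∎$$

## Appendix B. Proof of Auxiliary Lemmas

**Lemma B.1.** *Let $z$ be a uniform unit vector in $\mathbb R^n$ with $n\ge16$. Let $H$ be a tensor of order $p\ge1$, and let $\|w\|\le1$.*

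*(a) $\mathbb EH[z^p]^2\le\lambda_p\|H\|^2$, where $\lambda_1=1/n$, $\lambda_2=2/n$, and $\lambda_p=4n^{-3/2}\le1/n$ for $p\ge3$.*

*(b) For odd $p$, $\mathbb E\big[H[z^p]^2\langle w,z\rangle^2\big]\le11n^{-2}\|H\|^2$.*

*(c) The map $\Gamma_p:H\mapsto n\,\mathbb E[H[z^p]z]$ is the identity for $p=1$, and has operator norm at most $\sqrt{3/n}$ for odd $p\ge3$.*

*These bounds remain valid when $H$ has further uncontracted slots. They multiply when independent vectors are inserted into disjoint groups of slots.*

*Proof.* Let $z'$ be an independent copy of $z$. The moment $\mathbb E\langle z,z'\rangle^{2p}$ is at most $(2p-1)!!\,n^{-p}$ and is nonincreasing in $p$. Its square root is the Frobenius norm of $\mathbb E[z^{\otimes p}(z^{\otimes p})^\top]$, so it bounds the operator norm of that matrix. This proves (a) for $p\ge2$, and $p=1$ is direct.

The same argument gives the constant $\sqrt{105}\,n^{-2}$ for orders at least four. Applying it to $H\otimes w$ proves (b) for $p\ge3$. For $p=1$, Cauchy–Schwarz gives the constant $3n^{-2}$.

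For (c), rotation invariance gives, for unit $w$,

$$\|\Gamma_p^*w\|^2=n^2\,\mathbb E\big[\langle z,z'\rangle^p\langle w,z\rangle\langle w,z'\rangle\big]=n\,\mathbb E\langle z,z'\rangle^{p+1}.$$

This is at most $3/n$ for odd $p\ge3$. The case $p=1$ follows from $\mathbb Ezz^\top=I/n$.

Each statement bounds the norm of an operator between Hilbert spaces. Such norms multiply under tensor products, which proves the last assertion. ∎

**Lemma B.2.** *Let $H$ be a symmetric tensor of order $p$, possibly vector-valued. Let $V_1,\dots,V_j$ be orthogonal subspaces, and let $\sum_i\mu_i^2=1$. For $x_i\in V_i$,*

$$H\Big[\Big(\sum_i\mu_ix_i\Big)^p\Big]=\sum_{|\alpha|=p}\binom p\alpha\mu^\alpha H_\alpha[x_1^{\alpha_1},\dots,x_j^{\alpha_j}],$$

*where $H_\alpha$ is the restriction of $H$ to $V_1^{\alpha_1}\times\dots\times V_j^{\alpha_j}$. Moreover $\sum_\alpha\binom p\alpha|\mu^\alpha|\,\|H_\alpha\|\le\|H\|$.*

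*Proof.* The identity is the multinomial theorem. Symmetry and orthogonality give $\sum_\alpha\binom p\alpha\|H_\alpha\|^2\le\|H\|^2$. Also $\sum_\alpha\binom p\alpha\mu^{2\alpha}=1$. Apply Cauchy–Schwarz. ∎

**Lemma B.3.** *For the random blocks of Section 3.3 and unit vectors $u_1,\dots,u_j$,*

$$\mathbb EB_{\mathbf 1}[P_1u_1,\dots,P_ju_j]=\beta_jA_j[u_1,\dots,u_j]+o(1).$$

*Proof.* Let $(P_i')$ be an independent copy of $(P_i)$. By rotation invariance, $P_iu_i$ has the law of $bu_i+\sqrt{b-b^2}\,\zeta$. Here $b=\|P_iu_i\|^2\to1/j$ in probability, and $\zeta$ is a uniform unit vector in $u_i^\perp$.

Hence $\langle P_iu_i,u_i\rangle\to1/j$ and $\langle P_iu_i,P_i'u_i\rangle\to1/j^2$ in probability. These variables are bounded, and their individual laws do not depend on $u_i$. Therefore

$$\Big\|\mathbb E\bigotimes_iP_iu_i-j^{-j}\bigotimes_iu_i\Big\|^2=\mathbb E\prod_i\langle P_iu_i,P_i'u_i\rangle-2j^{-j}\,\mathbb E\prod_i\langle P_iu_i,u_i\rangle+j^{-2j}=o(1).$$

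Take the inner product with $j!\,j^{-j/2}A_j$. ∎

**Lemma B.4.** *Let $t_i=\frac12\cos\frac{(2i+1)\pi}{2L+2}$ for $0\le i\le L$. With $\mathsf T_r$ the Chebyshev polynomials, put*

$$\nu_i=\frac4{L+1}\sum_{r=1}^L\mathsf T_r(2t_i)\,\mathsf T_r'(0).$$

*Then $\sum_i\nu_it_i^q=\mathbf 1\{q=1\}$ for $0\le q\le L$, and $\sum_i|\nu_i|\le4L^2$.*

*Proof.* By discrete orthogonality, the Lagrange basis polynomial at $t_i$ is

$$\frac1{L+1}\Big(1+2\sum_{r=1}^L\mathsf T_r(2t_i)\,\mathsf T_r(2t)\Big).$$

Its derivative at zero is $\nu_i$. So $\sum_i\nu_ip(t_i)=p'(0)$ for every polynomial $p$ of degree at most $L$. Finally, $|\mathsf T_r'(0)|\le r$ gives $|\nu_i|\le2L$. ∎
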